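# Degeneracy of the Radius Margin Quotient Beyond the Closest Pair: A Limit Law and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the Gaussian kernel width σ of a support vector machine by the radius margin quotient. The labels of the two closest training examples are known to decide whether σ → 0 is a local minimum. For ℓ noisy i.i.d. examples in $\mathbb R^n$ we describe the quotient on the whole range $\sigma=o(\ell^{-1/n})$. An explicit constant $D$ governs a phase transition. If $D\ne0$, the set of all stationary points in this range has a finite limit, which we identify. If $D=0$, the number of local minima diverges, and we count them to first order in a window of widths. For bounded inputs, a local minimum at $\sigma=O(\ell^{-1/n})$ is present with probability tending to one, whatever the labels of the closest pair. The limit theorems also cover kernel polarization and kernel target alignment.

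## 1 Introduction

Let $(x_1,y_1),\dots,(x_\ell,y_\ell)$ be an i.i.d. sample from a distribution on $\mathbb R^n\times\{-1,+1\}$. We train a 2-norm soft margin support vector machine (SVM) with a fixed parameter $C>0$ and a Gaussian kernel of width σ. A standard way to select σ is to minimize the radius margin quotient $F=R^2/\gamma^2$ [2, 3].

Glasmachers [1, Theorem 2] showed that this objective can react to accidental features of the sample. Suppose that both classes occur, that $\ell>2$, and that $(p,q)$ is the unique closest pair of inputs. Then $F$ has a local minimum at σ → 0 exactly if $y_p\ne y_q$. This fixes the sign of the derivative on an interval of unspecified length. He remarks that many further optima may lie near the boundary, and leaves the alignment untreated.

We determine how many optima there are and where they lie. Two scales matter: the smallest distance $\ell^{-2/n}$ and the typical nearest neighbor distance $\ell^{-1/n}$. The constant $D$ in (5) weighs label noise against signal.

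- If $D\neq0$, all stationary points at $\sigma=o(\ell^{-1/n})$ lie on the scale $\ell^{-2/n}$. Their number, positions and types converge to those of an explicit random function. Between the two scales $F$ increases if $D>0$ and decreases if $D<0$ (Theorem 5).
- If $D=0$, there are $(\kappa\theta/n+o(1))\log\ell$ local minima below $\ell^{(\theta-2)/n}$, for small θ and an explicit κ (Theorem 6).
- For bounded inputs, the best width in a fixed interval $[0,\sigma_0]$ is $O(\ell^{-1/n})$. It has exactly this order if $D<0$, so the range in Theorem 5 is sharp (Theorem 7).

Keerthi and Lin [4] describe the SVM at extreme parameter values on a fixed dataset. The closest counting result known to us is due to Hall and Marron [5]. They study the expected number of local minima of cross-validation in density estimation through a Gaussian process model. Poisson limits for short distances go back to [6], and we use the quantitative version in [7]. Theorem 6 parallels results on real zeros of random Dirichlet series [8, 9], and its use of Jensen's formula is standard for random polynomials [10]. Lemma 2 adapts the self-avoiding walk expansions of localization theory [11] to quadratic programs.

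## 2 Model Selection Objectives

Put $a=1+1/C$ and $k_{ij}=\exp(-\|x_i-x_j\|^2/(2\sigma^2))$ for $i\ne j$. The kernel matrix is $K=aI+E$, where $E$ has entries $k_{ij}$ and zero diagonal. It satisfies $K\succeq I/C$. In terms of the signed dual variables $u_i=y_i\alpha_i$, the quantity $W=1/\gamma^2$ is

$$W=\max_{\substack{\sum u_i=0\\ y_iu_i\ge0}}\big(2y^Tu-u^TKu\big)=\min_{f,b}\Big(\|f\|_\sigma^2+C\sum_i\big(1-y_i(f(x_i)+b)\big)_+^2\Big).\tag{1}$$

Here $\|\cdot\|_\sigma$ is the norm of the Gaussian kernel Hilbert space. Further, $R^2=a-V$, where $V$ is the minimum of $\beta^TK\beta$ over probability vectors β. We write $F_0$ for the value of $F=R^2W$ at $\sigma=0$, that is, at $E=0$.

We use the coordinate $t=\log(\ell^{2/n}\sigma)$, and a dot denotes $d/dt$. The optimizers $u$ and β are unique, and [2, 3]

$$\dot F=-R^2\,u^T\dot Ku-W\,\beta^T\dot K\beta.\tag{2}$$

Two other objectives, both to be maximized, are the polarization $P=y^TKy$ [12] and the alignment $\hat A=P/(\sum_{i,j}K_{ij}^2)^{1/2}$ [13].

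Let $m(x)=\mathbb E[y\mid x]$ and $\mu=\mathbb Ey$. **Throughout, $x$ has a bounded density ρ, and the labels are noisy:** $\eta=\mathbb E[1-m(x)^2]>0$. In particular $|\mu|<1$. Put

$$\rho_y=\rho\,\frac{1+ym}2,\qquad J_{yy'}(h)=\int\rho_y(x)\rho_{y'}(x+h)\,dx,\qquad I_{yy'}=J_{yy'}(0)>0 .$$

The functions $J_{yy'}$ are bounded and continuous because $\rho\in L^2$. For the case $D=0$ we will also assume bounded variation:

$$\|\rho_y(\cdot+h)-\rho_y\|_1\le c\|h\|\quad\text{for }y=\pm1.\tag{3}$$

The letter $c$ denotes varying constants that depend only on $n$, $C$ and the distribution. "With high probability" (whp) means with probability tending to one as ℓ → ∞. The class sizes are $\ell_\pm$, the mean label of the sample is $\hat\mu$, and $\hat z=y-\hat\mu\mathbf 1$.

## 3 Properties of Narrow Gaussian Kernels

Consider an isolated pair with labels $y,y'$ and kernel value $k\in[0,1]$. Put $z=y-\mu$ and $z'=y'-\mu$. With offset μ, its signed dual variables solve $av+kv'=z$ and $kv+av'=z'$. Thus $v=(az-kz')/(a^2-k^2)$. Checking equal and unequal labels gives $yv>0$ and $y'v'>0$. Define

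$$g_{yy'}(k)=a(zv+z'v')-z^2-z'^2=\frac{k^2(z^2+z'^2)-2akzz'}{a^2-k^2}.$$

The derivative $g'_{yy'}=-2avv'$ has the sign of $-yy'$. Also $|g_{yy'}(k)|\le c|k|$ for complex $|k|\le1$.

For each of the four ordered label pairs $(y,y')$, take an independent Poisson process on $\mathbb R^n$ of intensity $I_{yy'}/2$. Let Π record the norm $r$ and the unordered label pair of each point. With $r_{ij}=\ell^{2/n}\|x_i-x_j\|$, define

$$H(t)=\sum_{(r,y,y')\in\Pi}g_{yy'}\big(e^{-r^2e^{-2t}/2}\big),\qquad H_\ell(t)=\sum_{i<j}g_{y_iy_j}\big(e^{-r_{ij}^2e^{-2t}/2}\big).\tag{4}$$

On the half-strip $S_T=\{\operatorname{Re}t\le T,\ |\operatorname{Im}t|\le1/2\}$, a term with radius $r$ has modulus at most $c\exp(-r^2e^{-2T}/4)$. So $H$ is almost surely bounded and analytic there. The term contributes $\varphi_{yy'}(t-\log r)$ to $\dot H$, where

$$\varphi_{yy'}(t)=\frac d{dt}\,g_{yy'}\big(e^{-e^{-2t}/2}\big).$$

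Expanding $g$ in powers of $k/a$ and integrating the Gaussians gives $\mathbb E\dot H(t)=De^{nt}$, with

$$D=n(2\pi)^{n/2}\int\rho^2\Big[L_e\,(1-m^2)-(L_o-L_e)(m-\mu)^2\Big]dx.\tag{5}$$

Here $L_e$ and $L_o$ are the sums of $a^{-j}j^{-n/2}$ over even and odd $j\ge1$, respectively. Hence

$$D>0\iff\frac{\int\rho^2(m-\mu)^2}{\int\rho^2(1-m^2)}<\frac{L_e}{L_o-L_e}.$$

All three signs of $D$ occur for every $n$ and $C$. An expansion to first order in the kernel entries misses $L_e$, and with it the transition.

The next lemmas treat successively wider kernels. The first is the argument of [1] made uniform in ℓ. Letting σ → 0 in it recovers Theorem 2 of [1].

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\ell>2$ and $\omega=\min(\ell_+,\ell_-)/\ell>0$. If*

$$\Delta:=\max_i\sum_{j\ne i}k_{ij}\le c_0\omega^2\quad\text{and}\quad\sum_{i<j,\ (i,j)\ne(p,q)}\dot k_{ij}\le c_0\omega^2\,\dot k_{pq},$$

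*then $\dot F$ has the sign of $-y_py_q$.*

*Proof.* Drop the sign constraints in both quadratic programs. Then $au-\hat z$ and $a(\ell\beta-\mathbf 1)$ are the centered versions of $-Eu$ and $-\ell E\beta$. Therefore $au_i=\hat z_i+O(\Delta)$ and $\ell\beta_i=1+O(\Delta)$, with absolute constants. Since $|\hat z_i|\ge2\omega$, these solutions are feasible, hence optimal.

It follows that $R^2=a(1-1/\ell+O(\Delta))$ and $W=\hat z^Tu=(\ell/a)(1-\hat\mu^2+O(\Delta))$. By (2),

$$\dot F=-\frac2a\sum_{i<j}\big(c_{ij}+O(\Delta)\big)\dot k_{ij},\qquad c_{ij}=\Big(1-\frac1\ell\Big)\hat z_i\hat z_j+\frac{1-\hat\mu^2}\ell .$$

For unequal labels $c_{ij}=-(1-2/\ell)(1-\hat\mu^2)$. In all cases $\omega^2\le y_iy_jc_{ij}\le5$, so the term $(p,q)$ dominates. □

For wider kernels, examples form clusters and need not be support vectors. We bound the dual variables without knowing the active set.

**Lemma 2.** *For each $\bar\sigma>0$ there are numbers $U_i$, depending only on $\bar\sigma$, $C$ and the inputs, with the following properties.*

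*(a) Let $\sigma\le\bar\sigma$ and $\zeta\in[-2,2]^\ell$. The maximizer $w$ of $2\zeta^Tw-w^TKw$ over any closed orthant satisfies $|w_i|\le U_i$.*

*(b) If $\ell\bar\sigma^n$ is below a suitable constant, then $\mathbb E[U_i^2\mid x_i,x_j,x_s]\le c$ for all $i,j,s$.*

*Proof.* Tile $\mathbb R^n$ by cubes $Q$ of side $\bar\sigma$, and let $N_Q$ count the inputs in $Q$. Put $\chi(Q,Q')=\exp(-\operatorname{dist}(Q,Q')^2/(2\bar\sigma^2))$, so that $\sum_{Q'}\chi(Q,Q')\le c$.

For a set $\mathcal A$ of cubes, let $w^{\mathcal A}$ be the maximizer when all coordinates outside these cubes are fixed to zero. Take $Q\in\mathcal A$ with $N_Q>0$. Write $w=w^{\mathcal A}$ and $w'=w^{\mathcal A\setminus\{Q\}}$, and let $w_Q$ be the part of $w$ in $Q$. Optimality gives

$$(\zeta-Kw)^T(w'-w)\le0,\qquad(\zeta-Kw')^T(w-w_Q-w')\le0 .$$

Adding these and using $K\succeq I/C$, we obtain

$$\frac{\|w_Q\|_1^2}{CN_Q}\le(w-w')^TK(w-w')\le(\zeta-Kw')^Tw_Q .$$

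Hence $\|w_Q\|_1\le CN_Q\big(2+\sum_{Q'\in\mathcal A\setminus\{Q\}}\chi(Q,Q')\|w'_{Q'}\|_1\big)$. Iteration proves (a) with

$$U_i=2\sum_{d\ge0}\ \sum_{Q_0,\dots,Q_d}\ \prod_{l=0}^dCN_{Q_l}\prod_{l=1}^d\chi(Q_{l-1},Q_l).$$

The inner sum runs over sequences of distinct cubes with $x_i\in Q_0$.

For (b), put $\lambda'=\|\rho\|_\infty\ell\bar\sigma^n\le1/2$. The three fixed inputs affect at most three cubes. The counts of the other inputs are multinomial, and their joint factorial moments of total order $l$ are at most $\lambda'^{\,l}$. So the conditional mean of $\prod_lN_{Q_l}^2$ is at most $c(2\lambda')^{(d-2)_+}$. By Minkowski's inequality, the conditional $L^2$ norm of $U_i$ is at most $\sum_dc^{d+1}(2\lambda')^{(d-2)_+/2}$. This is bounded for small $\lambda'$. □

**Lemma 3.** *Let $T$ be fixed. Alternatively, assume (3) and let $T=1+(\theta/n)\log\ell$ with $0<\theta<\min\{1/2,\,2/(n+1)\}$. The sample and Π can be coupled so that whp $F$ extends analytically to $S_T$, and*

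$$\sup_{S_T}|F-F_0-H|\to0\quad\text{in probability.}$$

*Moreover, whp the labeled radii $r_{ij}$ coincide with those of Π up to a cutoff tending to infinity.*

*Proof.* Call a pair short if $r_{ij}\le e^T\log\ell$, and put $M=(e^T\log\ell)^n$. The expected number of short pairs is at most $cM$. The probability that two of them share an example is at most $cM^2/\ell\to0$. So whp they are disjoint and number at most $M'=M\log\ell=o(\sqrt\ell)$.

On $S_T$, all other $k_{ij}$ have modulus at most $\exp(-(\log\ell)^2/4)$. Deleting them leaves a block diagonal matrix with blocks of size one and two. Its inverse has absolute row sums at most $C$. By the Neumann series, $K^{-1}$ exists on $S_T$ and differs from that inverse by less than any power of $1/\ell$. Uniformly on $S_T$ we get $H_\ell=O(M')$ and

$$A_0:=\mathbf 1^TK^{-1}\mathbf 1=\ell/a+O(M'),\qquad A_1:=\mathbf 1^TK^{-1}\hat z=O(M'),$$

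$$a\,\hat z^TK^{-1}\hat z=\|\hat z\|^2+H_\ell+O(M'|\hat\mu-\mu|)+o(1).$$

For real $t$, the optimizers without sign constraints are $u=K^{-1}(\hat z-(A_1/A_0)\mathbf 1)$ and $\beta=K^{-1}\mathbf 1/A_0$. Up to a uniform error $o_P(1)$, each $u_i$ equals $(y_i-\mu)/a$ or the value $v$ of its short pair. Likewise $A_0\beta_i$ equals $1/a$ or $1/(a+k_{ij})$. So whp both vectors are feasible for all $t\le T$, and

$$F=(a-1/A_0)\big(\hat z^TK^{-1}\hat z-A_1^2/A_0\big).$$

This formula provides the analytic extension. Since $F_0=(1-1/\ell)\|\hat z\|^2$ and $\hat\mu-\mu=O_P(\ell^{-1/2})$, it yields $F-F_0=H_\ell+o_P(1)$ uniformly on $S_T$.

We now use [7, Theorem 3.1]. Let the pairs in a symmetric set $\mathcal D$ be marked by a symmetric measurable map, and let $\mathbf L$ be the intensity measure of the marks of sample pairs in $\mathcal D$. The theorem bounds the total variation distance between this point process and a Poisson process of finite intensity $\mathbf M$ by

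$$d_{TV}(\mathbf L,\mathbf M)+4\ell^3\,\mathbb P(\text{the pairs }(1,2),(1,3)\text{ lie in }\mathcal D)+72|\mathbf L|^2/\ell,$$

where $|\mathbf L|$ is the total mass. Apply this to the labeled radii below $r_*=Le^T\ge1$. The bound is at most

$$c\,r_*^n\max_{y,y'}\sup_{\|h\|\le r_*\ell^{-2/n}}|J_{yy'}(h)-I_{yy'}|+c\,r_*^{2n}/\ell .$$

For fixed $T$ it tends to zero if $L\to\infty$ slowly enough. In the second case take $L=\log\ell$. By (3), the bound is then $\ell^{\theta+(\theta-2)/n+o(1)}+\ell^{2\theta-1+o(1)}\to0$.

This gives the coupling. The remaining terms of either sum in (4) have expected supremum on $S_T$ at most $ce^{nT}\int_{\|h\|>L}e^{-\|h\|^2/4}dh\to0$. □

**Lemma 4.** *Let $\ell\sigma_\ell^n\to0$. For every $\varepsilon>0$,*

$$\lim_{T\to\infty}\limsup_{\ell\to\infty}\ \mathbb P\Big(\sup_{t\ge T,\ \sigma\le\sigma_\ell}|e^{-nt}\dot F-D|>\varepsilon\Big)=0 .$$

*Proof.* Let $T\ge0$. Cover the range by the blocks $[\bar\sigma/e,\bar\sigma]$, $\bar\sigma=\sigma_\ell,\sigma_\ell/e,\dots$, that meet it. Fix a block and put $\lambda=\ell\bar\sigma^n$. Then $e^{nT}/\ell\le\lambda\le\ell\sigma_\ell^n$, and $e^{nt}$ is of order $\ell\lambda$ on the block.

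The quantities $k_{ij}$, $\dot k_{ij}$ and $|\ddot k_{ij}|$ are at most $c\bar k_{ij}$, where $\bar k_{ij}=\exp(-\|x_i-x_j\|^2/(4\bar\sigma^2))$. We have $\mathbb E[\bar k_{ij}\mid x_i]\le c\lambda/\ell$. Thus $d_i=\sum_{j\ne i}\bar k_{ij}$ satisfies $\mathbb Ed_i^2\le c\lambda$. Outside an event of probability at most $c\lambda^{1/2}$,

$$|\hat\mu-\mu|\le\lambda^{1/4},\qquad\|d\|_2\le\lambda^{1/4}\sqrt\ell.\tag{6}$$

Assume (6). From $\|u\|_2^2/C\le u^TKu=y^Tu=W$ we get $\|u\|_2\le C\sqrt\ell$ and $W\le C\ell$. Testing with uniform β gives $V\le c/\ell$.

*The offset.* Let $b$ be the multiplier of the equality constraint in (1), and let $\pi_i$ be the projection onto the half-line $y_i[0,\infty)$. The optimality conditions read

$$au_i=\pi_i\big(y_i-b-(Eu)_i\big).\tag{7}$$

The sum $\sum_i\pi_i(y_i-b)$ vanishes at $b=\hat\mu$. As $b$ moves away from $\hat\mu$, all terms change weakly in the same direction, and those of one class change at unit rate. Summing (7) therefore gives

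$$\min(\ell_+,\ell_-)\,|b-\hat\mu|\le\Big|\sum_i\pi_i(y_i-b)\Big|\le\|Eu\|_1\le\|d\|_2\|u\|_2 .$$

For large ℓ we conclude that $|b-\mu|\le c\lambda^{1/4}$ and $|b|\le1$. Lemma 2(a) now applies to $u$ with $\zeta=y-b\mathbf 1$. It also applies to $\beta/V$ with $\zeta=\mathbf 1$, because $(K\beta)_i\ge V$ with equality where $\beta_i>0$.

*Reduction to pairs.* Let $v_{ij},v_{ji}$ be the values $v,v'$ for the pair $(i,j)$ taken in isolation. They satisfy $av_{ij}=\pi_i(y_i-\mu-k_{ij}v_{ji})$. Subtract this from (7), do the same for $j$, and use $a-k_{ij}\ge1/C$. This gives

$$|u_i-v_{ij}|+|u_j-v_{ji}|\le C\Big(2|b-\mu|+\sum_{s\ne i,j}(k_{is}+k_{js})U_s\Big).$$

Since $\dot H_\ell=-2a\sum_{i<j}v_{ij}v_{ji}\dot k_{ij}$, equation (2) yields, on the whole block,

$$|\dot F-\dot H_\ell|\le c\sum_{i\ne j}\bar k_{ij}\Big[(1+U_i+U_j)\Big(\lambda^{1/4}+\sum_{s\ne i,j}\bar k_{is}U_s\Big)+\frac{U_iU_j}\ell\Big].$$

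By Lemma 2(b), the right side has mean at most $c\ell\lambda(\lambda^{1/4}+\lambda+1/\ell)\le c\ell\lambda^{5/4}$. So $e^{-nt}|\dot F-\dot H_\ell|\le c\lambda^{1/8}$ on the block, except with probability at most $c\lambda^{1/8}$. Over all blocks these probabilities sum to at most $c(\ell\sigma_\ell^n)^{1/8}\to0$.

*The pair sum.* By dominated convergence, uniformly for $\sigma\le\sigma_\ell$,

$$\mathbb E\dot H_\ell=\binom\ell2\sigma^n\sum_{y,y'}\int J_{yy'}(\sigma h)\,\varphi_{yy'}(-\log\|h\|)\,dh=e^{nt}(D+o(1)).$$

Terms of disjoint pairs are independent. Hence $\dot H_\ell$ and $\ddot H_\ell$ have variance at most $c(\ell^2\bar\sigma^n+\ell^3\bar\sigma^{2n})\le c\ell\lambda$. On an interval of length one, $\sup Y^2\le2\int(Y^2+\dot Y^2)$. Applied to $Y=\dot H_\ell-\mathbb E\dot H_\ell$, this gives $\mathbb P(\sup|Y|>\varepsilon\ell\lambda)\le c/(\varepsilon^2\ell\lambda)$. The sum over the blocks is at most $c\varepsilon^{-2}e^{-nT}$. □

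## 4 Degeneracy Theorems

We first identify all stationary points below the nearest neighbor scale.

**Theorem 5.** *Let $D\ne0$, $\ell^{2/n}\sigma_\ell\to\infty$ and $\ell^{1/n}\sigma_\ell\to0$.*

*(a) Almost surely $H$ has finitely many real stationary points $\tau_1<\dots<\tau_N$, all nondegenerate. The number $N$ exceeds any given bound with positive probability.*

*(b) Under a suitable coupling, whp $F$ has exactly $N$ stationary points in $(0,\sigma_\ell]$. The $j$-th lies at $\ell^{-2/n}e^{\tau_j+o_P(1)}$ and is an optimum of the same type as $\tau_j$.*

*(c) Whp $\dot F$ has the sign of $-y_py_q$ before the first of these points, and the sign of $D$ from the last one up to $\sigma_\ell$. In particular, their number is odd exactly if $y_py_qD>0$. The probability of a minimum at σ → 0 tends to $\int\rho^2(1-m^2)\big/\big(2\int\rho^2\big)$.*

*Proof. Nondegeneracy.* Condition on all labels in Π and on all radii except the smallest, $r_1$. Then $\xi=\log r_1$ has a density, and $\dot H(t)=\varphi(t-\xi)+B(t)$. The functions φ and $B$ are fixed, analytic, and vanish at $-\infty$. Moreover φ has no real zero. A degenerate stationary point solves

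$$\varphi(t-\xi)+B(t)=0,\qquad\dot\varphi(t-\xi)+\dot B(t)=0 .$$

The first equation forces $B$ to be nonconstant. If $\dot\varphi(t-\xi)=0$, then both $t-\xi$ and $t$ lie in fixed countable sets, and so does ξ. Otherwise the first equation locally defines a smooth function $\xi(t)$, and the second says that $\dot\xi(t)=0$. Countably many such arcs suffice, and their critical values form a null set by Sard's theorem. So almost surely there is no degenerate point.

*Small $t$.* Let $r_{pq}<r'$ be the two smallest $r_{ij}$. By Lemma 3, the variables $r_{pq}$, $1/r_{pq}$ and $1/(r'^2-r_{pq}^2)$ are tight. For $t\le0$ and $(i,j)\ne(p,q)$,

$$\frac{\dot k_{ij}(t)}{\dot k_{pq}(t)}\le\frac{\dot k_{ij}(0)}{\dot k_{pq}(0)}\exp\Big(-\tfrac12(r'^2-r_{pq}^2)(e^{-2t}-1)\Big).$$

The sum of all $\dot k_{ij}(0)$ has bounded mean. For $t\le-T$ we also have $\Delta\le\sum_{i<j}k_{ij}(-T)$, whose mean is at most $ce^{-nT}$. Finally, $\omega\to(1-|\mu|)/2$ in probability. Lemma 1 gives

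$$\lim_{T\to\infty}\liminf_{\ell\to\infty}\ \mathbb P\big(y_py_q\dot F<0\text{ for all }t\le-T\big)=1.\tag{8}$$

*Bounded $t$.* By Lemma 3 and Cauchy's estimates, $F-F_0\to H$ in $C^2[-T,T]$ in probability. For all but countably many $T$, almost surely neither endpoint is stationary for $H$. For such $T$, nondegeneracy shows that whp the stationary points of $F$ and $H$ in $[-T,T]$ agree in number and type, and their positions differ by $o_P(1)$. So far we have not used $D\neq0$.

*Large $t$.* By Lemma 4 and (8), the probability that $\dot F$ has a zero with $|t|\ge T$ and $\sigma\le\sigma_\ell$ has upper limit $\varepsilon(T)$, where $\varepsilon(T)\to0$. By the previous step, $\dot H$ has a zero with $T<|t|<T'$ with probability at most $\varepsilon(T)$, for every $T'$. Hence $N<\infty$ almost surely.

Letting $T$ grow slowly with ℓ proves (b) and the sign statements in (c). The nearest point of Π has unequal labels with probability $2I_{+-}/\int\rho^2$, which is the stated limit.

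*Unboundedness of $N$.* Fix $j$ and a large $L$. With positive probability, Π has exactly $j$ radii below one, their logarithms lie within $1$ of $-L,\dots,-jL$, and their products $yy'$ alternate. At $t=-iL$ the contribution of the $i$-th of these points to $\dot H$ is bounded away from zero. The contributions of the other $j-1$ points tend to zero as $L\to\infty$. The radii above one are independent of this event, and their contribution tends to zero in mean. So $\dot H$ has at least $j-1$ sign changes with positive probability. □

At the transition the drift vanishes and the optima accumulate. Put $\psi_{yy'}(t)=e^{-nt/2}\varphi_{yy'}(t)$ and

$$\kappa=\frac1{2\pi}\left(\frac{\sum_{y,y'}I_{yy'}\int_{\mathbb R}\dot\psi_{yy'}^2}{\sum_{y,y'}I_{yy'}\int_{\mathbb R}\psi_{yy'}^2}\right)^{1/2}\in(0,\infty).$$

**Theorem 6.** *Let $D=0$, assume (3), and let $0<\theta<\min\{1/2,\,2/(n+1)\}$. The number of local minima of $F$ in $(0,\ell^{(\theta-2)/n}]$, divided by $\log\ell$, converges in probability to $\kappa\theta/n$.*

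*Proof.* Put $T=(\theta/n)\log\ell$ and $X(t)=e^{-nt/2}\dot H(t)$. By Lemma 3, whp $|\dot F-\dot H|\le1$ on all complex discs of radius $1/3$ with center in $[0,T]$. Let $X_\ell=e^{-nt/2}\dot F$ on this event and $X_\ell=X$ otherwise. On these discs,

$$|X_\ell(t)-X(t)|\le e^{-n\operatorname{Re}t/2}.\tag{9}$$

For $s_j=j/8\in[0,T]$, let $Z_j$ count the sign changes of $X_\ell$ from negative to positive in $[s_j,s_{j+1})$.

*Gaussian limit.* Since $D=0$, the process $X$ is centered. By Campbell's formula, the joint cumulant of $X(t_1),\dots,X(t_d)$ is a fixed multiple of

$$\sum_{y,y'}I_{yy'}\int e^{n\xi(1-d/2)}\prod_{i=1}^d\psi_{yy'}(t_i-\xi)\,d\xi .$$

For $d=2$ this is a stationary covariance that vanishes at infinite distance. For $d\ge3$ it tends to zero as all $t_i\to\infty$, by Hölder's inequality.

The same formula bounds $\mathbb E|X(t)|^2$ uniformly on $|\operatorname{Im}t|\le1/2$. By subharmonicity and (9), the suprema of $|X_\ell|$ on our discs are bounded in $L^2$. Montel's theorem gives tightness as analytic functions.

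Let $s\to\infty$ and $s'-s\to\infty$, with $s'\le T$. It follows that $X_\ell(s+\cdot)$ and $X_\ell(s'+\cdot)$ converge jointly to independent copies of a stationary analytic Gaussian process. Such a process almost surely has no double real zero and no zero at a prescribed point. By Rice's formula, its upcrossing rate is $(2\pi)^{-1}(-\Gamma''(0)/\Gamma(0))^{1/2}$, where Γ is its covariance function [14]. Here this rate equals κ.

Thus $(Z_j,Z_{j'})$ converges to two independent copies of a variable $Z$ with $\mathbb EZ=\kappa/8$, whenever $j$ and $j'-j$ tend to infinity. Consequently, for each $L$, the average of $\min(Z_j,L)$ over $j$ converges in $L^2$ to $\mathbb E\min(Z,L)$.

*Removing the truncation.* For $s\ge0$, split Π into $\lceil e^{ns}\rceil$ i.i.d. Poisson processes. Their contributions to $\dot H(s)$ are centered, with variances bounded below and fourth moments bounded above. The Berry–Esseen theorem and (9) give

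$$\mathbb P(|X_\ell(s)|\le\varepsilon)\le c\varepsilon\qquad\text{for }\varepsilon\ge e^{-ns/2}.$$

Let $B_j$ be the event $|X_\ell(s_j)|>e^{-ns_j/2}$. By Jensen's formula,

$$Z_j\log2\le\log\max_{|t-s_j|\le1/4}|X_\ell(t)|-\log|X_\ell(s_j)| .$$

Hence $\mathbb E[Z_j^2\mathbf 1_{B_j}]\le c$, and so $\mathbb E[(Z_j-L)_+\mathbf 1_{B_j}]\le c/L$. All $B_j$ with $j\ge j_0$ hold, except with probability at most $ce^{-nj_0/16}$.

The number of stationary points with $t\le s_{j_0}$ is tight, by the first three steps in the proof of Theorem 5. The count in the last interval is tight by the bound just proved. Letting first ℓ and then $L$ and $j_0$ tend to infinity shows that the number of local minima is $(\kappa+o_P(1))T$. □

A sample with $y_p=y_q$ has no minimum at the boundary, and $D<0$ drives descent toward larger widths. Nevertheless, a minimum at vanishing width is still present.

**Theorem 7.** *Let ρ have bounded support. There are $\sigma_0,\Lambda,c_1>0$ such that whp*

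$$\min_{\Lambda\ell^{-1/n}\le\sigma\le\sigma_0}F\ \ge\ \min_{0\le\sigma\le\Lambda\ell^{-1/n}}F+c_1\ell .$$

*Any prescribed $\sigma_0$ is admissible if $C$ is large enough. If $D<0$, then for the minimizers $\sigma^*$ of $F$ on $[0,\sigma_0]$, the quantity $\ell^{1/n}\sigma^*$ is bounded away from zero and infinity in probability.*

*Proof.* Let $\mathbf m=(m(x_i))_i$ and $\eta_i=1-m(x_i)^2$.

*Upper bound.* Take $\sigma=(\lambda/\ell)^{1/n}$ with λ fixed. Dropping the constraints in (1) gives $W\le y^TK^{-1}y$. Given the inputs, this quadratic form has variance $O(\ell)$, because $\|K^{-1}\|\le C$. Its conditional mean is $\mathbf m^TK^{-1}\mathbf m+\sum_i\eta_i(K^{-1})_{ii}$. We bound both parts using the ridge regression identity

$$w^TK^{-1}w=\min_f\Big(\|f\|_\sigma^2+C\sum_j(w_j-f(x_j))^2\Big).\tag{10}$$

Set $m=0$ outside the support, and let $f$ be the convolution of $m$ with the $\mathcal N(0,\sigma^2I)$ density. Then $\|f\|_\sigma^2\le(2\pi\sigma^2)^{-n/2}\int m^2$, and $f\to m$ in $L^2$. Hence $\mathbf m^TK^{-1}\mathbf m\le c\ell/\lambda+o_P(\ell)$.

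Given $\varepsilon>0$, choose $f_0$ with $f_0(0)=1$ and $\int f_0^2\le\varepsilon$, whose Fourier transform is constant on a large centered ball and zero outside. It has a finite norm $\nu_0$ in the Gaussian space of width one. In (10), take for $w$ the $i$-th unit vector and for $f$ the best multiple of $f_0((\cdot-x_i)/\sigma)$. This gives

$$(K^{-1})_{ii}\le C(1-1/G_i),\qquad G_i=\nu_0^2/C+\sum_jf_0\big((x_j-x_i)/\sigma\big)^2 .$$

The sum $\sum_iG_i$ has mean at most $\ell(1+\nu_0^2/C+\|\rho\|_\infty\varepsilon\lambda)$ and variance $O(\ell)$. For large λ it is whp at most $2\|\rho\|_\infty\varepsilon\lambda\ell$. By Cauchy–Schwarz, $\sum\eta_i/G_i\ge(\sum\eta_i)^2/\sum G_i$. Choosing first ε small and then λ large, we obtain whp

$$\frac W\ell\le C\eta+\frac1\lambda\Big(c-\frac{C\eta^2}{2\|\rho\|_\infty\varepsilon}\Big)+o_P(1)\le C\eta-\frac1\lambda.\tag{11}$$

*Lower bound.* We claim that for all $\varepsilon',\sigma_0>0$ and all sufficiently large Λ, whp

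$$W\ge(C\eta-\varepsilon')\ell\quad\text{for all }\sigma\in[\Lambda\ell^{-1/n},\sigma_0].\tag{12}$$

Cover this range by $O(\log\ell)$ intervals $[\sigma',2\sigma']$ with $\sigma'\ge\Lambda\ell^{-1/n}$. The Fourier representation of the norm gives $\|f\|_{\sigma'}^2\le(\sigma/\sigma')^n\|f\|_\sigma^2$. On such an interval, the optimal $f$ in (1) therefore has $\|f\|_{\sigma'}^2\le2^nC\ell$.

Fix a small δ. For large Λ and ℓ, the support is covered by at most $\delta\ell$ balls of radius $\delta\sigma'$. Moving each input to the center of its ball changes its feature vector of width $\sigma'$ by at most δ. So the map $f\mapsto(f(x_i))_i$ differs from a map of rank at most $\delta\ell$ by an operator of squared Hilbert–Schmidt norm at most $\delta^2\ell$. That operator has at most $\delta\ell$ singular values above $\sqrt\delta$.

Consequently $(f(x_i)+b)_i$ lies within distance $(2^nC\delta\ell)^{1/2}$ of a subspace $\mathcal L\ni\mathbf 1$ of dimension at most $3\delta\ell$. This subspace depends only on $\sigma'$ and the inputs. Let $[w]$ denote coordinatewise clipping to $[-1,1]$. Since $(1-y_iw_i)_+\ge|y_i-[w_i]|$,

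$$\sqrt{W/C}\ge\inf_{w\in\mathcal L}\|y-[w]\|-(2^nC\delta\ell)^{1/2}.$$

With $\zeta=y-\mathbf m$ we have

$$\|y-[w]\|^2\ge\|\zeta\|^2+2\zeta^T\mathbf m-2\zeta^T[w]=\eta\ell+o_P(\ell)-2\zeta^T[w].$$

The vector $[w]=\frac12\int_{-1}^1\operatorname{sign}(w-s\mathbf 1)\,ds$ is an average of sign vectors of elements of $\mathcal L$. By Sauer's lemma there are at most $\exp(3\delta\ell\log(e/(3\delta)))$ of these. Given the inputs, each has inner product with ζ above $\delta^{1/4}\ell$ with probability at most $\exp(-\sqrt\delta\,\ell/2)$, by Hoeffding's inequality. For small δ, a union bound over sign vectors and intervals proves (12).

*Comparison.* Testing with uniform β gives $a\ge R^2\ge a-e_0-o_P(1)$ on $[0,\sigma_0]$. Here $e_0<1$ is the mean of $k_{12}$ at width $\sigma_0$, and $e_0\le c\sigma_0^n$. Choose $\sigma_0$ and $\varepsilon'$ with

$$(a-e_0)(C\eta-\varepsilon')>a(C\eta-1/\lambda),$$

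and take $\Lambda\ge\lambda^{1/n}$ large. Then (11) and (12) prove the first assertion. For prescribed $\sigma_0$, compare instead with $F_0\le\ell$. This works as soon as $(a-e_0)C\eta=(1+C(1-e_0))\eta>1$.

Finally let $D<0$, and let $\sigma_\ell$ be any sequence as in Theorem 5. For large $T$, Lemma 4 shows that, with probability close to one, $F$ decreases strictly from $t=T$ to $\sigma_\ell$, by an amount tending to infinity. By Lemma 3, $\sup_{t\le T}|F-F_0|$ is tight. So whp no minimizer lies below $\sigma_\ell$. As the sequence was arbitrary, the last assertion follows. □

The other two objectives need no quadratic programs, and the same analysis applies to them.

**Theorem 8.** *Theorems 5 and 6 remain true with $F$, $g$ and $D$ replaced by either row below, and with $H$ and κ defined from the new $g$.*

| $F$ | $g_{yy'}(k)$ | $D/(n(2\pi)^{n/2})$ |
|---|---|---|
| $-P$ | $-2yy'k$ | $-\int\rho^2m^2$ |
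| $-a\ell\log\hat A$ | $-2yy'k+k^2/a$ | $\int\rho^2\,(2^{-1-n/2}/a-m^2)$ |

*Proof.* In both rows $g$ is a polynomial with $g(0)=0$, and $g'$ has the sign of $-yy'$ on $[0,1]$. Gaussian integration gives $\mathbb E\dot H=De^{nt}$. So all arguments about $H$ and $H_\ell$ carry over, and it remains to compare $F$ with $H_\ell$.

For the polarization, $F-F_0=H_\ell$ exactly. For the alignment,

$$F-F_0=-a\ell\log\Big(1+\frac2{a\ell}\sum_{i<j}y_iy_jk_{ij}\Big)+\frac{a\ell}2\log\Big(1+\frac2{a^2\ell}\sum_{i<j}k_{ij}^2\Big).$$

If $\Sigma=\sum_{i<j}|k_{ij}|\le\ell/4$, this expression is analytic, and

$$F-F_0=H_\ell+O(\Sigma^2/\ell),\qquad\dot F=\sum_{i<j}\big(g'_{y_iy_j}(k_{ij})+O(\Sigma/\ell)\big)\dot k_{ij}.$$

Since $\Sigma/\ell\le\Delta$, Lemma 1 holds with $c_0$ depending on $C$. In Lemma 3, whp $\Sigma\le M'+1=o(\sqrt\ell)$, so $F-F_0=H_\ell+o(1)$. In Lemma 4, (6) gives $\Sigma/\ell\le\lambda^{1/4}$. Hence $|\dot F-\dot H_\ell|\le c\lambda^{1/4}\sum_{i<j}\bar k_{ij}$, and this bound again has mean at most $c\ell\lambda^{5/4}$. □

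## 5 Conclusion

The closest pair decides the first sign of the derivative of the radius margin quotient. Below the nearest neighbor scale, and away from the transition, the later signs are decided by a Poisson process of close pairs, and the last one by the constant $D$. The abundance of optima suggested in [1] thus takes a precise form: their number stays bounded in probability if $D\neq0$, and diverges if $D=0$ and (3) holds. A descent started between the two scales moves toward the closest pair scale if $D>0$, and toward the nearest neighbor scale if $D<0$.

The theorems are asymptotic in ℓ with $n$ and $C$ fixed, so they do not cover joint tuning of $C$ and σ. For $D=0$, the exact count beyond the window of Theorem 6 remains open.
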